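# Bandit Learning Under Unknown Additive Interference: The Sharp Exponent for a $1-\epsilon$ Fraction of the Optimum

Claude

*Autonomous unpublished manuscript*

***Abstract*—A controller repeatedly assigns one of $S$ settings, one of which is silence, to each of $M$ devices, and observes only which devices succeed. Each success probability is an unknown nonincreasing function of an unknown nonnegative weighted sum of the other devices' transmissions. Functions and weights may differ across devices and settings. No sparsity, symmetry, geometry, smoothness or gap is assumed. We show that, for every fixed $\epsilon>0$, the controller can earn a $1-\epsilon$ fraction of the reward of the best of the $S^M$ joint profiles, up to an expected total loss that is polynomial in $MS$ and independent of the horizon. We also determine the exponent: for small $\epsilon$, and $M$ large in terms of $\epsilon$, the smallest possible worst-case loss is $(MS)^{[\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))]/\epsilon}$. The results concern the cost of learning. The algorithm is not computationally efficient, and the model contains the maximum independent set problem.**

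***Index Terms*—multi-armed bandits, learning, wireless interference, scheduling congestion, threshold functions**

## I. Introduction

Mobile devices that offload recognition tasks compete for the wireless medium and for the cloud. A heavier transmission may help its sender while harming every other device, by amounts that are not known in advance. A service provider must therefore learn a good *joint* choice of settings from the successes and failures that it observes.

Atan, Andreopoulos, Tekin and van der Schaar [1] formulated this task as a bandit problem. For $M$ interchangeable devices with $S$ settings, they merge profiles that differ by a permutation and obtain a regret bound proportional to $\binom{M+S-1}{S-1}\ln K/\Delta_{\min}^2$ after $K$ transactions, where $\Delta_{\min}$ is the smallest suboptimality gap. If the devices are not interchangeable, the binomial coefficient becomes $S^M$.

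Their simulated system has a property that this analysis does not use: congestion is driven by a *sum* of transmitted volumes. The same is true of radio interference, although there each receiver sees a different sum. We ask whether additive, harmful interference can be learned at polynomial cost when nothing else is known about it.

### A. Related Work

Multi-player bandit models mostly prescribe the interaction, for example through collisions [2]. Bandits with network interference allow general interactions, with bounds that are exponential in the number of neighbors of a device [3], [4]. Other results assume spatial decay and compete with assignments that treat all devices alike [5], or assume linearly parameterized rewards [6], [7]. In the signal-to-interference-plus-noise (SINR) model, no-regret dynamics attain a constant fraction of the optimum under geometric assumptions [8]. To our knowledge, no polynomial guarantee of a $1-\epsilon$ fraction was available for unknown dense weights together with unknown response curves.

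The closest work is that of Messana, Chen, Lodi and Ceselli [9] on integer programs with unknown knapsack constraints and membership oracles. They give practical algorithms and prove that, even for one constraint, a deterministic $(1-\epsilon)$-approximation over $n$ items needs $\Omega(n^{1/\epsilon})$ queries. Our lower bound builds on their hidden set of slightly lighter items. Oracles that compare the weights of two sets are much more powerful [10], but are unavailable here because a response curve can be flat almost everywhere.

We use several other known ideas. Optimistic model selection, analyzed by counting the rounds in which the model errs, follows [11]. Treating a few dominant items exactly is standard in knapsack approximation [12]. Random deletion and its limits mirror the classical bounds for dominating sets and transversals [13], [14]. Lemma 3 is a discrete form of Poincaré's rotation number argument.

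### B. Paper Contribution

Let $n=MS$ and $L=\ln(1/\epsilon)$. For the model of Section II and small $\epsilon$, we prove the following.

- One algorithm earns a $1-\epsilon$ fraction of the optimum up to an expected loss of $n^{(L+O(\ln L))/\epsilon}$, for every instance and horizon (Theorem 1).
- For $M$ large in terms of $\epsilon$, no algorithm guarantees this fraction within $n^{(L-2\ln L)/\epsilon}$ transactions, even without noise (Theorem 2).
- Consequently, for large $\kappa$ and then large $M$, the best fraction that can be guaranteed in $n^\kappa$ transactions is $1-(1+o(1))(\ln\kappa)/\kappa$, over instances with optimal reward at least one (Corollary 1).

The main step is Lemma 4. It divides the exponentially many ordered profiles into polynomially many classes. Subject to a consistency condition on the orders, tests near one overloaded profile expose every overloaded profile of its class.

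**Table I. Comparison with other work.**

| | [1] | [3] | [8] | This work |
|---|---|---|---|---|
| Interaction | Symmetric | Sparse | Geometric SINR | Additive, monotone |
| Fraction of optimum | $1$ | $1$ | Constant | $1-\epsilon$ |
| Dependence on size | $\binom{M+S-1}{S-1}$ | $S^{\text{degree}}$ | Polynomial | $n^{(1+o(1))L/\epsilon}$ |

Section II gives the model, Section III the algorithm and its analysis, and Section IV the lower bound. Section V concludes the paper. The lemmas are proved in Appendix A.

## II. System Description and System Model

### A. Requests and Interference

There are $M\ge2$ devices and $S\ge2$ settings. One known setting is *silence*, which earns nothing and causes no interference. A *request* is a pair consisting of a device and a non-silent setting, so there are fewer than $n=MS$ requests. A *profile* is a set of requests with at most one per device. We write $a+j$ and $a-j$ for adding and removing a request.

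Each request $i$ has unknown weights $w^i_j\ge0$, equal to zero for requests $j$ of its own device, and an unknown nonincreasing function $\mu_i:[0,\infty)\to[0,1]$. Its success rate under profile $a$, and the reward of that profile, are

$$f_i(a)=\mu_i\Big(\sum_{j\in a}w^i_j\Big),\qquad F(a)=\sum_{i\in a}f_i(a).\tag{1}$$

A choice of all weights and functions is called a *model*. Let $F^*=\max_aF(a)$.

Equation (1) covers the service-oriented system of [1] when silence is allowed, congestion increases with total volume, and recognition rates decrease with congestion. It also covers SINR networks with arbitrary gains, where a setting specifies a channel and a power level.

### B. System Model

In each transaction, the following events take place.

1) The controller chooses a profile $a$, possibly at random.
2) Each $i\in a$ succeeds with conditional probability $f_i(a)$, given the past and $a$. Outcomes of different devices may be correlated.
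3) The controller observes these binary outcomes and nothing else.

**Definition 1 (Regret).** If $a_1,a_2,\ldots$ are the chosen profiles, then

$$R_\epsilon(K)=(1-\epsilon)KF^*-\mathbb E\sum_{l=1}^KF(a_l).\tag{2}$$

## III. Centralized Bandit Learning Algorithm

### A. Proposed Algorithm

The algorithm repeatedly selects the most optimistic model consistent with its data and tests profiles close to that model's optimum. It then exploits these optima, silencing a small random fraction of the devices.

**Definition 2 (Thinning and Test Set).** The *thinning* of a profile deletes each request independently with probability $p$. Now exclude one device, and let $b$ be a linearly ordered profile of the remaining devices. Its *test set* $\mathcal Q(b)$ consists of the profiles of these devices obtained from a union of at most three intervals of $b$ by changing the settings of at most $\ell$ devices.

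Counting endpoints and changes gives $|\mathcal Q(b)|\le Q:=n^{\ell+6}$.

We assume $\epsilon\le e^{-14}$, which suffices because $R_\epsilon$ is nonincreasing in $\epsilon$. Set

$$\beta=\frac{\epsilon}{L},\qquad p=\epsilon-6\beta,\qquad \bar p=p\Big(1-\frac1L\Big),$$

$$k=1+\Big\lceil\frac{L+151\ln L}{\bar p}\Big\rceil,\qquad \ell=\Big\lceil\frac{32\ln L}{\bar p}\Big\rceil,\tag{3}$$

$$J=\Big\lceil\frac{3n^{k+5}}{\beta^4}\Big\rceil,\qquad \eta_0=\frac{\beta^2}{20nQ},\qquad \nu=\Big\lceil\frac{3n}{\beta\eta_0^2}\ln\frac{2JnQ}{\beta}\Big\rceil.$$

**Algorithm 1: Optimistic Testing and Thinning**

1. *Initialization.* Play a uniformly random single request in each transaction until the first success. Let $G$ be the number of transactions used, and set $\eta=\eta_0/G$.
2. *Exploration.* For rounds $r=1,\ldots,J$:
   - Call a model *consistent* if its rates are at most $n/(\beta G)$ and lie within $\eta$ of all recorded estimates. Choose a consistent model $(\hat w,\hat\mu)$ and a profile $y_r$ that jointly maximize the predicted reward $\hat F(y_r)$. If no model is consistent, set $y_r=\varnothing$.
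   - For each $i\in y_r$, order $y_r-i$ by nondecreasing $\hat w^i$. For each $a\in\mathcal Q(y_r-i)$, with the device of $i$ excluded, play $a+i$ for $\nu G$ transactions. Record the success frequency of $i$ as an estimate of $f_i(a)$.
3. *Exploitation.* In every later transaction, draw $r$ uniformly from $\{1,\ldots,J\}$ and play a fresh thinning of $y_r$.

The maximum in Step 2 is attained. Weights induce only finitely many weak orders on profiles, so the consistent rate tables form a finite union of polytopes.

### B. Analysis

We first study a single request without noise. In Lemmas 1–4, all profiles omit the device of that request.

**Definition 3 (Rules).** A *rule* $(w,c)$, with $w\ge0$ and $c\in\mathbb R$, *accepts* a profile $a$ if $w(a):=\sum_{j\in a}w_j\le c$, and *rejects* it otherwise. With respect to a rule, an ordered profile $b$ is:

- *overloaded* if its thinning is rejected with probability greater than $\beta$;
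- *inversion-free* if there are no $Z+x,\,Z+j\in\mathcal Q(b)$, with $x,j\in b\setminus Z$ and $x$ preceding $j$, such that $Z+x$ is rejected and $Z+j$ is accepted.

An overloaded profile is itself rejected. For every level $z$, the condition $f_i(a)\ge z$ is a rule with weights $w^i$.

**Definition 4 (Signature).** Fix weights $w$. If $|b|\le k$, the *signature* of the ordered profile $b$ is the set $b$. Otherwise:

- its *head* $H$ is the set of its last $k$ requests, and $u=\max_{j\in b\setminus H}w_j$;
- its *ruler* $V$ is the shortest nonempty prefix of $b\setminus H$ of weight at least $14u$, or all of $b\setminus H$ if there is none, and $\rho=\max_{j\in V}w_j$;
- its signature consists of $H$, the first request of $b\setminus H$ of weight $u$, and the first request of $V$ of weight $\rho$.

There are at most $n^{k+2}$ signatures. They are used only in the analysis.

The tests cannot in general reveal the true order of the weights. The first lemma gives an approximate substitute.

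**Lemma 1 (Approximate Sorting).** Let $b$ be inversion-free, with $|b|>k$ and $w(H)+u\le c$. Let $P$ be a nonempty prefix of $b\setminus H$ such that $P=b\setminus H$ or $w(P)\ge u$. If $j,j'\in b\setminus P$ are distinct and $b-j'$ is rejected, then $\max_{x\in P}w_x\le w_j+w_{j'}$.

*Proof:* See Appendix A. ■

It follows that thinning is likely to remove substantial weight, so an overloaded profile must exceed the threshold by a margin.

**Lemma 2 (Margin).** Let $b$ be overloaded and inversion-free, with $|b|>k$ and $w(H)+u\le c$. Then $u>0$ and

$$w(b)-c>75u+\frac{16\,w(b\setminus H)}{\ell}.\tag{4}$$

*Proof:* See Appendix A. ■

Next, we show that binary tests measure the distance to the threshold, even though the weights used for the measurement are unknown.

**Lemma 3 (Measurement).** Let $X$ and $V$ be profiles on disjoint sets of devices. Let $V$ be cyclically ordered, with $w_j\le\rho$ for all $j\in V$. Suppose that rules $(w,c)$ and $(w',c')$ agree on $X\cup I$ for every arc $I$ of $V$, including $\varnothing$ and $V$. Put $\sigma=c-w(X)$ and $\sigma'=c'-w'(X)$. If $0\le\sigma<w(V)$, then $\lambda=w'(V)/w(V)$ is positive and

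$$\lambda(\sigma-\rho)\le\sigma'\le\lambda(\sigma+\rho).\tag{5}$$

*Proof:* See Appendix A. ■

By additivity, measurements near one profile can be combined into a conclusion about a distant profile.

**Lemma 4 (Transfer).** Let $b$ and $y$ be overloaded and inversion-free for $(w,c)$, with the same signature. Then every rule that agrees with $(w,c)$ on $\mathcal Q(b)$ rejects $y$.

*Proof:* See Appendix A. ■

We now return to Algorithm 1. Let $v$ be the average of $\mu_i(0)$ over all requests. Then $v\le F^*\le nv$, and every success rate is at most $nv$. If $v=0$ the regret is zero, so assume $v>0$. Let $\mathcal E$ be the event that $\beta/v\le G\le1/(\beta v)$ and that every recorded estimate has error at most $\eta$.

**Lemma 5 (Reward in Exploitations).** We have $\Pr\{\mathcal E\}\ge1-3\beta$. Given any exploration history in $\mathcal E$, each exploitation transaction has expected reward at least $(1-p)(1-\beta)^3F^*$.

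*Proof:* See Appendix A. ■

**Theorem 1.** *There is an absolute constant $C$ such that, for all $0<\epsilon\le e^{-14}$, all $M,S\ge2$, every model (1) and every $K$, Algorithm 1 satisfies*

$$R_\epsilon(K)\le(MS)^{(L+C\ln L)/\epsilon},\qquad L=\ln(1/\epsilon).\tag{6}$$

*Proof:* Steps 1 and 2 last $\tau\le G(1+JnQ\nu)$ transactions, and $\mathbb EG=1/v$. By Lemma 5, the expected total reward is at least

$$\big(K\Pr\{\mathcal E\}-\mathbb E\tau\big)(1-p)(1-\beta)^3F^*\ge(1-p-6\beta)KF^*-F^*\,\mathbb E\tau.$$

Since $p+6\beta=\epsilon$ and $F^*\le nv$,

$$R_\epsilon(K)\le n(1+JnQ\nu)\le n^{k+3\ell}(n/\epsilon)^{O(1)}\le n^{k+3\ell+O(1/\epsilon)}.$$

Finally, $1/\bar p\le(1+14/L)/\epsilon$, so (3) gives $k+3\ell\le(L+O(\ln L))/\epsilon$. ■

## IV. Lower Bound

### A. Analysis

We construct instances in which, until a hidden combination of requests is found, every successful cluster of devices needs a silent neighboring cluster. The following graph makes this expensive.

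**Lemma 6.** Let $0<\epsilon\le e^{-14}$ and $d=\lfloor\frac{1-\epsilon}{\epsilon}(L-\ln(L+1))\rfloor-1$. There are an integer $q$ and $d$-element sets $\Gamma(\alpha)\subseteq\{1,\ldots,q\}\setminus\{\alpha\}$, for $1\le\alpha\le q$, with the following property. Any $A\subseteq\{1,\ldots,q\}$ that meets $\Gamma(\alpha)$ for every $\alpha\notin A$ has $|A|\ge\epsilon q+1$.

*Proof:* See Appendix A. ■

**Theorem 2.** *For every $0<\epsilon\le e^{-14}$ there is $M_0(\epsilon)$ with the following property. If $M\ge M_0(\epsilon)$, $S\ge2$ and*

$$1\le K\le(MS)^{(L-2\ln L)/\epsilon},$$

*then every algorithm has $R_\epsilon(K)\ge K/2$ on some model with rates in $\{0,1\}$ and $F^*\ge1$.*

*Proof:* Take $d,q,\Gamma$ from Lemma 6 and let $M_0=2q^2(4q)^d$. Since

$$d-1\ge\frac{L-\ln(L+1)}{\epsilon}-L-3\ge\frac{L-2\ln L}{\epsilon},$$

we have $K\le n^{d-1}$. Form $q$ clusters of $\lfloor M/q\rfloor$ devices, so that each cluster has at least $n/(4q)$ requests. Leftover devices never succeed and cause no interference. In each cluster, independently choose one *secret* request uniformly at random.

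A request in cluster $\alpha$ assigns weight $d$ to requests of the other devices in its cluster. In the clusters of $\Gamma(\alpha)$, it assigns weight $1-1/d$ to secret requests and weight $1$ to the rest. All other weights are zero. It succeeds exactly when its total interference is at most $d-1$. At most one request per cluster can succeed, and playing all the secrets gives $F^*=q$.

Define the *null model* by replacing $1-1/d$ with $1$. In it, success in cluster $\alpha$ requires a completely silent cluster in $\Gamma(\alpha)$. Applying Lemma 6 to the set of unsuccessful clusters shows that every profile has null reward at most $(1-\epsilon)q-1$.

The two models give the same outcomes unless, for some $\alpha$, the active requests in the clusters of $\Gamma(\alpha)$ are exactly their $d$ secrets. For a fixed profile this has probability at most $q(4q/n)^d$. Run the algorithm on both models with the same random bits. The null run does not depend on the secrets, so the runs differ with probability at most $Kq(4q/n)^d\le1/(2q)$.

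The expected total reward is therefore at most $K((1-\epsilon)q-1)+K/2$. Averaging over the secrets gives the desired model. ■

**Corollary 1.** *Let $\kappa$ be a large integer, and let $M$ be sufficiently large in terms of $\kappa$. For $K=(MS)^\kappa$, the best fraction of $KF^*$ that an algorithm can guarantee in expectation, over all models with $F^*\ge1$, is*

$$1-\frac{\ln\kappa+O(\ln\ln\kappa)}{\kappa}.$$

*Proof:* For $\epsilon=(\ln\kappa+C\ln\ln\kappa)/(\kappa-1)$ we have $L\le\ln\kappa$. Theorem 1 then gives $R_\epsilon(K)\le K/n$, and hence a fraction of at least $1-\epsilon-1/n$. For $\epsilon=(\ln\kappa-3\ln\ln\kappa)/\kappa$ we have $\ln\kappa-\ln\ln\kappa\le L\le\ln\kappa$. Theorem 2 then applies and excludes the fraction $1-\epsilon$. ■

### B. Discussion

*Contexts.* Suppose that, as in [1], a contention level from a finite set $\mathcal T$ is observed before each transaction, and each level has its own model. Run one copy of Algorithm 1 per level. Since (6) holds at every horizon, the regret is at most $|\mathcal T|$ times that bound for every fixed sequence of levels.

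*The factor $1-\epsilon$ is necessary.* By Theorem 2, the ordinary regret $R_0(K)$ can remain at least $K/2$ up to any fixed power of $n$. No bound of the form $n^{O(1)}K^{1-\delta}$ with $\delta>0$ is therefore possible for it.

*Monotonicity alone does not suffice.* Let $S=2$ and choose a uniformly random set $P$ of devices. Let all active devices succeed if they number at most $M/4$ or all lie in $P$, and let all fail otherwise. Then $\mathbb EF^*\ge M/2$. The coupling used for Theorem 2 bounds the expected reward by $K(M/4+MK2^{-M/4})$. Thus $R_{1/4}$ can be exponential in $M$.

*Computation.* Let $S=2$, let the weights be the adjacency matrix of a graph, and let success require zero interference. Then $F^*$ is the independence number, which is NP-hard to approximate within any constant factor [15]. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the guarantee (6) cannot be attained with polynomial time per transaction.

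## V. Conclusions

When interference is additive and harmful, and devices can be silenced, any fixed fraction below one of the optimal reward can be learned at polynomial cost from success bits alone. The optimal exponent is asymptotic to $\epsilon^{-1}\ln(1/\epsilon)$. Our constants are large, so the result identifies the limit of learning and does not yet supply a practical protocol. It remains open to determine the second-order term of the exponent and to find natural subclasses that admit efficient computation.

## Appendix A

**Lemma 1.**

*Proof:* Consider the profiles $(U\cup\{j\})\setminus\{j'\}$ as the suffix $U$ of $b$ grows from $H$ to $b\setminus P$. The first has weight at most $w(H)+u$ and is accepted. Let $X$ be the last accepted one.

Then $X\cup P$ is rejected. Indeed, either $X\cup P=b-j'$, or the next profile in the sequence is rejected and is heavier than $X$ by at most $u\le w(P)$.

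Let $x$ be a heaviest request of $P$. Extend $X$ by the longest prefix of $P-x$ that keeps it accepted, and call the result $Z$. Then $Z+x$ is rejected, either because it equals $X\cup P$ or because the next request weighs at most $w_x$.

The profiles $Z$, $Z+x$, $Z+j'$ and $Z-j+x$ differ from the union of a prefix and a suffix of $b$ only at $x,j,j'$. They therefore lie in $\mathcal Q(b)$. Since $b$ is inversion-free and $x$ precedes both $j$ and $j'$, the profile $Z+j'$ is rejected and $Z-j+x$ is accepted. Hence

$$w(Z)-w_j+w_x\le c<w(Z)+w_{j'}.\qquad■$$

**Lemma 2.**

*Proof:* Since $b$ is rejected and $H$ is accepted, $u>0$. Let $j'$ and $j$ be the lightest and second lightest requests of $H$. If $b-j'$ were accepted, deleting any member of $H$ would give an accepted profile. The thinning would then be rejected with probability at most $(1-p)^k\le\beta$, a contradiction.

Lemma 1 with $P=b\setminus H$ now gives $u\le2w_j$. Thus at least $k-1$ members of $H$ weigh at least $u/2$.

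Put $W=w(b\setminus H)$ and $\bar w_x=\min\{1,2w_x/u\}$, so that $\sum_{x\in b}\bar w_x\ge k-1+W/u$. Let $\Xi$ be the sum of $\bar w_x$ over the deleted requests. The deleted weight is at least $u\,\Xi/2$. By concavity, $1-L^{-t}\ge t(1-1/L)$ for $t\in[0,1]$, and so

$$\mathbb E\,L^{-\Xi}\le\exp\{-\bar p(k-1+W/u)\}.$$

Markov's inequality and (3) give

$$\Pr\Big\{\Xi<150+\frac{32W}{u\ell}\Big\}\le\exp\Big\{150\ln L-\bar p(k-1)+\frac Wu\Big(\frac{32\ln L}{\ell}-\bar p\Big)\Big\}\le\beta.$$

If (4) failed, the thinning would therefore be rejected with probability at most $\beta$. ■

**Lemma 3.**

*Proof:* Both rules accept $X$ and reject $X\cup V$. Hence $\sigma'\ge0$ and $w'(V)>0$.

From any starting position, take the shortest arc $I$ for which $X\cup I$ is rejected. It is nonempty and satisfies $w(I)\le\sigma+\rho$ and $w'(I)>\sigma'$. Start the next such arc immediately after it, and continue. Some starting position eventually repeats. Between its two occurrences, some number $r\ge1$ of arcs cover every element of $V$ the same number $t$ of times. Therefore

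$$r\sigma'\le t\,w'(V)=\lambda t\,w(V)\le\lambda r(\sigma+\rho).$$

The lower bound is immediate if $\sigma<\rho$. Otherwise, use the longest accepted arc from each position. It is nonempty and proper, and satisfies $w(I)>\sigma-\rho$ and $w'(I)\le\sigma'$. The same covering argument gives $\sigma'\ge\lambda(\sigma-\rho)$. ■

**Lemma 4.**

*Proof:* Let $(w',c')$ agree with $(w,c)$ on $\mathcal Q(b)$. If $|b|\le k$, then $y=b$ as sets and $b\in\mathcal Q(b)$, so we are done. Otherwise, $b$ and $y$ share $H$, $u$, $\rho$ and a request $j\notin H$ of weight $u$. If $w(H)+u>c$, both rules reject $H+j\in\mathcal Q(b)$, which is contained in $y$. We may thus assume $w(H)+u\le c$.

*Step 1: Two profiles to compare.* Lemma 2 applies to $b$ and $y$. Their rulers $V$ and $V_y$ consequently have weights in $[14u,15u)$, and $0<\rho\le u$.

All but at most one of the requests in $b\setminus(H\cup V)$ weigh at least $\rho/2$. To see this, apply Lemma 1 with $P=V$ to the two lightest of them. By (4), removing either leaves $b$ rejected. The same statement holds for $y\setminus(H\cup V_y)$.

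Put $Y=y\setminus V_y$, $W=w(y\setminus H)$ and $D=w(Y)-c$. By (4),

$$D>60u+16W/\ell.\tag{7}$$

Let $X$ be the longest suffix of $b$ that contains $H$ and satisfies $c-w(X)\ge5u$. If there is none, let $X=H$. In either case, $\sigma=c-w(X)$ lies in $[0,6u)$. By (4), $b\setminus V$ is rejected, so $X$ is disjoint from $V$.

Both $X\setminus H$ and $Y\setminus H$ weigh at most $W$, so each has at most $2W/\rho+1$ requests. Hence $X$ and $Y$ differ at $N\le4W/\rho+2$ devices. Switching one of these devices from its setting in $X$ to its setting in $Y$ changes the weight by an increment in $[-u,u]$. The increments sum to $\sigma+D>0$.

*Step 2: Grouping the switches.* Order these $N$ devices as follows. Take a negative increment whenever one remains and the current partial sum is nonnegative. Otherwise take a nonnegative increment. This is always possible because the total is positive.

The partial sums stay in $[-u,u]$ until the negative increments are exhausted, and are nondecreasing afterwards. In particular, every consecutive run has sum at least $-2u$.

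Cut the sequence into consecutive groups, closing a group as soon as one of the following holds:

(a) it has $\ell$ devices;

(b) its increments sum to at least $4u$;

(c) the requests of $V$ on its devices weigh at least $4u$ in total.

Any remaining devices form a last group. For group $g$, let $\Delta_g$ be the sum in (b) and $\omega_g$ the weight in (c). Then $-2u\le\Delta_g<5u$ and $\omega_g<5u$.

At most $N/\ell$ groups satisfy (a), and at most three satisfy (c). The first group satisfying (b) begins at a partial sum of at least $-u$ and ends above $u$, so all later increments are nonnegative. At most $(\sigma+D+u)/(4u)$ groups therefore satisfy (b). The number $T$ of groups obeys

$$T\le\frac N\ell+\frac{D+7u}{4u}+4.$$

Using $\rho\le u$ and $\ell\ge3$, we obtain

$$(2T+1)\rho\le\frac D2+\frac{8W}{\ell}+14u.\tag{8}$$

*Step 3: Measuring each group.* Close the order of $V$ into a cycle. The union of $X$ with any arc consists of at most three intervals of $b$, so Lemma 3 applies to $X$ and $V$. Rescale $(w',c')$ so that $w'(V)=w(V)$. Then $\sigma'=c'-w'(X)$ satisfies

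$$|\sigma'-\sigma|\le\rho.\tag{9}$$

Let $X_g$ be $X$ with only group $g$ switched, and put $\sigma_g=c-w(X_g)=\sigma-\Delta_g$. If $\sigma_g<0$, then $\sigma<5u$, so $X=H$. In that case both rules reject $X_g\in\mathcal Q(b)$, which is contained in $y$, and we are done. We may thus assume $0\le\sigma_g<8u$ for every $g$.

Let $V_g$ be $V$ without the requests on the devices of group $g$. Then

$$w(V_g)=w(V)-\omega_g>9u>\sigma_g+\rho.$$

The union of $X_g$ with an arc of $V_g$ arises from the union of $X$ with an arc of $V$ by changing at most $\ell$ devices. It therefore lies in $\mathcal Q(b)$. Lemma 3 and $w'(V_g)\le w'(V)=w(V)$ give

$$c'-w'(X_g)\le(\sigma_g+\rho)\frac{w(V)}{w(V_g)}\le\sigma_g+\rho+\omega_g.$$

Together with (9), this yields

$$w'(X_g)-w'(X)\ge\Delta_g-2\rho-\omega_g.$$

*Step 4: Adding the measurements.* The groups are disjoint, so the left sides sum to $w'(Y)-w'(X)$. Also, $\sum_g\Delta_g=\sigma+D$ and $\sum_g\omega_g<15u$. By (9), (8) and (7),

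$$w'(Y)-c'\ge D-(2T+1)\rho-15u\ge\frac D2-\frac{8W}{\ell}-29u>0.$$

Since $Y\subseteq y$, the rule $(w',c')$ rejects $y$. ■

**Lemma 5.**

*Proof:* The variable $G$ is geometric with parameter $v$. A union bound gives $\Pr\{G<\beta/v\}\le\beta$, and Markov's inequality gives $\Pr\{G>1/(\beta v)\}\le\beta$.

Between these limits, all true rates are at most $n/(\beta G)$. Given the preceding history, each estimate averages $\nu G$ independent Bernoulli variables. By Bernstein's inequality, its error exceeds $\eta$ with probability at most

$$2\exp\Big(-\frac{\nu G\eta^2}{3n/(\beta G)}\Big)\le\frac{\beta}{JnQ}.$$

There are at most $JnQ$ estimates, so $\Pr\{\mathcal E\}\ge1-3\beta$.

Assume $\mathcal E$ from now on. The true model is always consistent, so $\hat F(y_r)\ge F^*$ in every round. Moreover, each selected model is within $2\eta$ of the truth on all previously estimated rates.

Call round $r$ *misordered* if, for some $i\in y_r$, there are $Z+x,Z+j\in\mathcal Q(y_r-i)$, with $x,j\notin Z$ and $x$ preceding $j$ in $y_r-i$, such that

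$$f_i(Z+j)-f_i(Z+x)>4\eta.$$

Every later model then has $\hat f_i(Z+j)>\hat f_i(Z+x)$, and hence $\hat w^i_j<\hat w^i_x$. The triple $(i,x,j)$ cannot occur again, so at most $n^3$ rounds are misordered.

Put $\gamma=10Q\eta=\beta^2/(2nG)$. Call $i\in y_r$ *overrated* if, with probability greater than $\beta$, the thinning $a$ of $y_r-i$ satisfies $f_i(a)<\hat f_i(y_r)-2\gamma$. Here $\hat f$ denotes the model of round $r$.

To each round that is not misordered but has an overrated request, attach a label consisting of:

- one overrated request $i$;
- the integer $h=\lfloor\hat f_i(y_r)/\gamma\rfloor$;
- the signature of $y_r-i$, in the order used for $i$ in that round, under the true weights $w^i$.

Since $2\le h\le2n^2/\beta^3$, there are at most $2n^{k+5}/\beta^3$ labels.

Suppose that rounds $r<r'$ have the same label, and put $b=y_r-i$ and $y=y_{r'}-i$. Choose $z\in((h-1)\gamma,h\gamma)$ at distance more than $2\eta$ from every $f_i(a)$ with $a\in\mathcal Q(b)\cup\mathcal Q(y)$. This is possible because the excluded set has length at most $8Q\eta<\gamma$.

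Consider the true rule $f_i\ge z$. Both $b$ and $y$ are overloaded, because $z$ exceeds each round's prediction minus $2\gamma$. Both are inversion-free, because an inversion would involve a difference greater than $4\eta$.

The rule $\hat f_i\ge z$ of round $r'$ agrees with the true rule on $\mathcal Q(b)$, which was tested in round $r$. It also accepts $y$, since $\hat f_i(y)\ge h\gamma>z$. This contradicts Lemma 4.

Labels are therefore distinct, and at most $n^3+2n^{k+5}/\beta^3\le\beta J$ rounds have an overrated request. For every other round, the expected reward of the thinning of $y_r$ is at least

$$(1-p)(1-\beta)\sum_{i\in y_r}\big(\hat f_i(y_r)-2\gamma\big)\ge(1-p)(1-\beta)^2F^*.$$

Here we used $2M\gamma\le\beta^2/G\le\beta v\le\beta F^*$. Averaging over $r$ completes the proof. ■

**Lemma 6.**

*Proof:* Choose the sets $\Gamma(\alpha)$ independently and uniformly, and let $t=\lceil\epsilon q\rceil$. Fix a set $A$ of size $t$. For $\alpha\notin A$, the probability that $\Gamma(\alpha)$ misses $A$ is

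$$\pi_q=\binom{q-1-t}{d}\Big/\binom{q-1}{d},$$

which tends to $(1-\epsilon)^d$ as $q\to\infty$. The probability that some $A$ of size $t$ meets $\Gamma(\alpha)$ for all $\alpha\notin A$ is at most

$$\Big(\frac{eq}{t}\Big)^te^{-(q-t)\pi_q}=\exp\Big\{q\big[\epsilon(L+1)-(1-\epsilon)^{d+1}+o(1)\big]\Big\}.$$

Since $\ln(1-\epsilon)>-\epsilon/(1-\epsilon)$, the choice of $d$ gives $(1-\epsilon)^{d+1}>\epsilon(L+1)$. For large $q$, some choice of $\Gamma$ therefore admits no such set of size $t$. The property passes to supersets, so it admits no smaller one either. ■
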